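\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ATL}{\ensuremath{\mathsf{ATL}}}
\newcommand{\ATLp}{\ensuremath{\mathsf{ATL}^{+}}}
\newcommand{\ATLs}{\ensuremath{\mathsf{ATL}^{*}}}
\newcommand{\cgm}{\mathcal{M}}
\newcommand{\dia}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\bx}[1]{[\![#1]\!]}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\until}{\,\mathsf{U}\,}
\newcommand{\release}{\,\mathsf{R}\,}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\InX}{\mathsf{InX}}
\newcommand{\InY}{\mathsf{InY}}

\begin{document}

\title{Model checking \ATLs{} on-the-fly in space sublinear in the number of states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a sound and complete tableau-like calculus for model checking \ATLs{} (finite models, perfect information, perfect recall), and an on-the-fly algorithm that decides provability. For each fixed formula there is $\varepsilon>0$ such that the algorithm uses $O(m^{1-\varepsilon}w)$ bits, where $m$ is the number of reachable states and $w$ bits suffice to name a state or a move. For \ATLp{} one can take $\varepsilon=1/3$, and the space is polynomial in the formula. The running time may be exponential in the space. On explicit models of bounded branching, a second algorithm checks any fixed \ATLs{} formula in polynomial time with any prescribed positive fraction of a bit per state, plus logarithmic space.
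\end{abstract}

\noindent\textbf{Keywords}: Alternating-time temporal logic, model checking, parity games, proof calculi, space complexity, tableaux.

\section{Introduction}

The alternating-time logics of \cite{AHK} describe what coalitions of agents can enforce. Their \emph{local} model checking problem asks whether a formula $\varphi$ holds at one given state. With perfect recall it is PTIME-complete for \ATL{} and 2EXPTIME-complete for \ATLs{} \cite{AHK}. For the intermediate logic \ATLp{} it is PSPACE-complete \cite{BJ,GKR}.

The number $m$ of states is usually much larger than $|\varphi|$. On-the-fly algorithms therefore generate states on demand. Cerrito \cite{Cer} proposed such an algorithm for \ATLp, based on a tableau-like calculus. She states that the calculus is sound and complete, and bounds the size of a candidate proof by $2^{2^{|\varphi|^2}m}$. She leaves open the extension to \ATLs{} and whether the method can be made to run in polynomial space. On-the-fly algorithms also exist for \ATL{} \cite{CGAAL} and for the alternating-time $\mu$-calculus \cite{HHPS}. To our knowledge all published algorithms, local or global, use $\Omega(m)$ bits in the worst case, even for a fixed \ATL{} formula.

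\emph{We answer both questions and lower the exponent of $m$ below~$1$.} Let $w$ be the number of bits needed to name a state or a move.
\begin{enumerate}
\item Our calculus is sound and complete for all of \ATLs, and its proofs have a number of vertices linear in $m$ (Theorem~\ref{sc}).
\item For \ATLp, provability is decided on-the-fly with
\[ O\big(\big((|\varphi|\,m)^{2/3}+|\varphi|^2\big)\,w\big)\ \text{bits,}\]
where we take $w\geq\log(|\varphi|+2)$. For a fixed \ATLs{} formula the bound is
\[ O\big(m^{1-1/(2^{d+1}-1)}\,w\big)\ \text{bits,}\]
where $d$ depends only on the formula (Theorem~\ref{space}). The branching of the model is unrestricted. The time may be exponential in these bounds.
\item For a fixed \ATLs{} formula, a fixed bound on branching and any fixed $\varepsilon>0$, an explicit model $\cgm$ can be checked in polynomial time with $\varepsilon m+O(\log|\cgm|)$ bits (Theorem~\ref{ptime}).
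\end{enumerate}
The first item puts the automata-theoretic method of \cite{AHK} in tableau form. The main contribution is the second. It combines the small dominions of \cite{JPZ,Sch} with the memory reuse of Cook and Mertz \cite{CM}, and it also solves parity games with a fixed number of priorities in polynomially sublinear space.

Section~\ref{pre} collects definitions and the results we quote. Section~\ref{approach} presents the calculus, Section~\ref{examples} gives examples, and Section~\ref{props} contains the theorems. Related work is discussed in Section~\ref{conclu}.

\section{Preliminaries}\label{pre}

\begin{definition}[Concurrent Game Model]
A CGM $\cgm$ has finite sets of agents and of states, a set of true atoms at each state, and a finite non-empty set of actions for each agent at each state. An \emph{$A$-move} $\sigma_A$ at $s$ selects an action for each agent of the coalition $A$. A \emph{global move}, that is, a move of all the agents, determines a successor of $s$. We write $\Out(s,\sigma_A)$ for the set of successors given by the global moves that extend $\sigma_A$.
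\end{definition}

An \emph{on-the-fly} algorithm receives the name of one state. It may call procedures that test an atom at a state, list the moves at a state, and compute the successor given by a global move. Names of states and moves have $w$ bits, where $w\geq\log(|\varphi|+2)$. We count all working memory except that used internally by these procedures. Logarithms are in base~2.

\subsection{Syntax and Semantics}

We use negation normal form. A literal $l$ is an atom, $\top$, or the negation of one of these. State formulae $\psi$ and path formulae $\Phi$ of \ATLs{} are given by
\begin{align*}
\psi&:=l\mid\psi\wedge\psi\mid\psi\vee\psi\mid\dia{A}\Phi\mid\bx{A}\Phi,\\
\Phi&:=\psi\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\nxt\Phi\mid\Phi\until\Phi\mid\Phi\release\Phi .
\end{align*}
We write $\Diamond\Phi$ for $\top\until\Phi$ and $\Box\Phi$ for $\neg\top\release\Phi$. In \ATLp, temporal operators apply only to state formulae. The negation normal form of $\neg\varphi$ is written $\overline\varphi$.

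Path formulae are evaluated on plays as in $\mathsf{LTL}$. An $A$-strategy maps each history to an $A$-move at its last state. The formula $\dia{A}\Phi$ holds at $s$ if some $A$-strategy makes all compliant plays from $s$ satisfy $\Phi$. Dually, $\bx{A}\Phi$ holds at $s$ if every $A$-strategy has a compliant play from $s$ that satisfies $\Phi$.

\subsection{Monitors}

Let $\St(\Phi)$ be the set of maximal state subformulae of $\Phi$. We can read $\Phi$ as an $\mathsf{LTL}$ formula on words whose letters are subsets of $\St(\Phi)$. It is \emph{monotone}: enlarging letters preserves its truth.

A \emph{monitor} for $\Phi$ is a deterministic parity automaton for this language. It has an initial state $q_0$, a transition function $\delta$ and priorities $\Omega(q)$. A run is accepting if the largest priority seen infinitely often is even. The monitor has \emph{index} $d$ if the priorities in each strongly connected component lie in an interval of $d$ integers. A monitor with $2^{2^{O(|\Phi|)}}$ states and $2^{O(|\Phi|)}$ priorities can be built in doubly exponential time \cite{VW,Pit}. Complementing letters and adding 1 to priorities gives a monitor of the same index for the negation of $\Phi$.

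For \ATLp{} we use a simpler monitor, in the manner of the truth functions of \cite{GKR}. Here $\Phi$ is a positive combination of \emph{goals} $\psi$, $\nxt\psi$, $\psi\until\psi'$ and $\psi\release\psi'$. A monitor state marks each goal as true, false or pending, and initially all are pending. A letter $c$ acts on pending goals as follows.
\begin{itemize}
\item $\psi$ becomes true if $\psi\in c$, and false otherwise.
\item $\nxt\psi$ becomes the pending goal $\psi$.
\item $\psi\until\psi'$ becomes true if $\psi'\in c$, and false if $\psi,\psi'\notin c$.
\item $\psi\release\psi'$ becomes false if $\psi'\notin c$, and true if $\psi,\psi'\in c$.
\end{itemize}
In the other cases nothing changes. To obtain the priority, read pending release goals as true and other pending goals as false. The priority is 2 if this makes $\Phi$ true, and 1 otherwise.

Each goal changes at most twice. So every run stabilises, and in its last state this reading gives every goal its actual truth value. The automaton is thus a monitor. It has $2^{O(|\Phi|)}$ states, its components are singletons, and its index is~1.

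\subsection{Games}

A \emph{game} $G$ has a set of positions $V=\{1,\dots,n\}$. Each position $v$ has a priority $\Omega(v)$ and a negation-free formula $f_v$ in disjunctive or conjunctive normal form, whose entries are positions or the constants $0,1$. For $T\subseteq V$, let $f_v(T)$ be its value when exactly the positions in $T$ are true. There is an \emph{edge} $(v,u)$ if $u$ occurs in $f_v$.

At $v$, Prover chooses a set $T$ of positions occurring in $f_v$ such that $f_v(T)=1$. Refuter then chooses the next position in $T$. A player who cannot choose loses. Prover wins an infinite play if the largest priority seen infinitely often is even. Her winning region is $W(G)$. We use two standard facts.
\begin{description}
\item[(G1)] Prover has one positional strategy that wins from all of $W(G)$ \cite{EJ}.
\item[(G2)] Let the \emph{dual} game $\widetilde G$ exchange $\wedge$ with $\vee$ and $0$ with $1$, and add 1 to every priority. Then $W(\widetilde G)=V\setminus W(G)$ \cite{MS,EJ}.
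\end{description}

A position is \emph{terminal} if its formula is a single constant. A game has \emph{index} $d$ and \emph{top priority} $e$ if its non-terminal positions have priorities in $\{e-d+1,\dots,e\}$. In index 0 all positions are terminal.

For $d\geq1$ and $Z\subseteq V$, let $G[Z]$ be obtained by replacing $f_v$ with the constant $f_v(Z)$ whenever $\Omega(v)=e$. This game has index $d-1$ and top priority $e-1$. The operator
\[F(Z)=W(G[Z])\]
is monotone. Moreover $Z\subseteq W(G)$ implies $F(Z)\subseteq W(G)$: Prover plays as in $G[Z]$ until priority $e$ is met, and then moves into $Z$.

\section{Our Approach to Model Checking \ATLs{} on-the-fly}\label{approach}

\subsection{Global Overview of the Algorithm}

Let $S_r$ be the set of states at distance at most $r$ from the input state $s$. For $r=0,1,2,\dots$ the algorithm asks whether $\varphi$ or $\overline\varphi$ can be proved at $s$ using only states of $S_r$. It stops at the first positive answer.

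It stores neither $S_r$ nor a proof. The provable assertions are obtained in a small number of rounds, and membership in a round is recomputed whenever it is needed. Each round tries all small fragments of proof.

The difficulty is that the fragment being tried must be remembered during recursive calls. Remembering one fragment per round would take linear space. We avoid this by adding the list of \emph{recently} proved assertions into a register shared by all calls. A call that holds a fragment then asks only about much older rounds, so few fragments are on the stack at once.

\subsection{Rules of the calculus}

Fix $\varphi$, and fix a monitor for the path formula of each strategic subformula $\theta$ of $\varphi$. An \emph{assertion} has one of the forms
\[ s\vdash\psi,\qquad s\vdash\theta:q,\qquad s\vdash\theta:\nxt q, \]
where $\psi$ is a state subformula of $\varphi$ and $q$ is a state of the monitor of $\theta$. In the second form the monitor has still to read $s$. In the third it has just read $s$. The first form has priority 0 and the other two have priority $\Omega(q)$.

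A rule expands one premise into a set of conclusions, read conjunctively. The rules are in Figure~\ref{rules}. Unlike in \cite{Cer}, a premise is a single assertion, and applying a rule may involve a choice.

\begin{figure}[ht]
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{|l|l|l|l|}\hline
\text{Rule}&\text{Premise}&\text{Conclusions}&\text{Condition}\\\hline
(\mathit{True})&s\vdash l&\text{none}&l\text{ holds at }s\\
(\alpha)&s\vdash\psi_1\wedge\psi_2&s\vdash\psi_1,\ s\vdash\psi_2&\\
(\beta)&s\vdash\psi_1\vee\psi_2&s\vdash\psi_i&i\in\{1,2\}\\
(\mathit{Start})&s\vdash\theta&s\vdash\theta:q_0&\\
(\gamma)&s\vdash\theta:q&s\vdash\theta:\nxt\delta(q,c),\ \ s\vdash\psi\ (\psi\in c)&c\subseteq\St(\Phi)\\
(\mathit{Next})&s\vdash\theta:\nxt q&s'\vdash\theta:q\ \ (s'\in T)&(*)\\\hline
\end{array}
\]
\caption{The rules. Condition $(*)$: if $\theta=\dia{A}\Phi$, then $T=\Out(s,\sigma_A)$ for some $\sigma_A$; if $\theta=\bx{A}\Phi$, then $T$ is a set of successors of $s$ that meets every $\Out(s,\sigma_A)$.}
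\label{rules}
\end{figure}

\subsection{Proofs in the calculus}

\begin{definition}[Candidate Proof, Proof]
A \emph{candidate proof} of an assertion is a directed graph of distinct assertions, rooted at that assertion, in which the children of each vertex are the conclusions of one rule instance with that vertex as premise. It is a \emph{proof} if the largest priority on every cycle is even. It is \emph{within} a set of states $S$ if it mentions only states of $S$.
\end{definition}

\section{Some examples}\label{examples}

\begin{example}
Take one agent and one state $s$ with a loop, where $p_1$ is true and $p_2$ is false. The formula $\theta=\dia{1}(\Box p_1\wedge\Diamond p_2)$ is false at $s$. No letter used in a candidate proof contains $p_2$, so every monitor state reached has priority~1. Every candidate proof has a cycle, and so none is a proof. If $\wedge$ is replaced by $\vee$, then $q_0$ has priority~2, and the letter $\{\top,p_1\}$ gives a proof with a cycle of length two.

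This example explains why we change the success condition of \cite{Cer}. There a cycle fails only if its entry consists of until assertions, and $\Box p_1\wedge\Diamond p_2$ is not an until formula. Every clause generated from $s\vdash\theta$ in that calculus contains a true literal, or $s\vdash\theta$, or $s\vdash\dia{1}\nxt\theta$. So no branch fails, and the condition as printed accepts a false assertion. We use no result of \cite{Cer}.
\end{example}

\begin{example}
Suppose that a memory cell holds a number $\tau$ belonging to other calls, and that we can add a number $y$ to it. After $j$ additions, dividing the content by $j$ gives $y+\tau/j$. For every polynomial $g$ of degree at most 2,
\[ g(y)=\tfrac12\,g(y+\tau)-4\,g(y+\tau/2)+\tfrac92\,g(y+\tau/3). \]
So we can compute $g(y)$, and then restore $\tau$ by three subtractions. This is the idea of \cite{CM}, in the interpolation form explained in \cite{Gol}. Below, $y$ will be a long list that we cannot afford to store separately.
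\end{example}

\section{Properties of the calculus}\label{props}

\subsection{Some basic properties}

For a set of states $S$, define a game $G_S$ whose positions are the assertions about states of $S$. The formula of $s\vdash\theta:\nxt q$ is
\begin{equation}\label{nextf}
\bigvee_{\sigma_A}\ \bigwedge_{s'\in\Out(s,\sigma_A)}(s'\vdash\theta:q)
\qquad\text{or}\qquad
\bigwedge_{\sigma_A}\ \bigvee_{s'\in\Out(s,\sigma_A)}(s'\vdash\theta:q),
\end{equation}
according as $\theta$ begins with $\dia{A}$ or $\bx{A}$. Entries with $s'\notin S$ are replaced by 0. The formula of any other assertion is the disjunction, over its rule instances, of the conjunction of their conclusions.

\begin{lemma}\label{game}
An assertion has a proof within $S$ if and only if it lies in $W(G_S)$.
\end{lemma}
\begin{proof}
A set satisfies the formula of an assertion exactly when it contains the conclusions of a rule instance. A proof is therefore a positional winning strategy. Conversely, take the strategy of (G1), shrink each chosen set to the conclusions of one instance, and keep the reachable part. \qed
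\end{proof}

Suppose that we start from a pair $(s,q_0)$. To each pair $(s',q)$ that we reach, we assign a letter $c$ and a set $T$ of successors of $s'$, and we continue with the pairs $(s'',\delta(q,c))$ for $s''\in T$. We call the resulting plays of $\cgm$ \emph{traces}.

\begin{lemma}\label{traces}
If each assigned $T$ contains some $\Out(s',\sigma_A)$, then there is an $A$-strategy whose compliant plays from $s$ are all traces. If each assigned $T$ meets every $\Out(s',\sigma_A)$, then every $A$-strategy has a compliant trace.
\end{lemma}
\begin{proof}
A prefix of a trace determines the current pair. In the first case, play a move whose outcomes lie in $T$. In the second, extend the prefix by a state of $T$ that is an outcome of the move prescribed by the strategy. \qed
\end{proof}

\begin{theorem}[Soundness and Completeness]\label{sc}
Let $\varphi$ be an \ATLs{} state formula and let $m$ states be reachable from $s$. Then $s\vdash\varphi$ has a proof if and only if $\cgm,s\models\varphi$. Every candidate proof has at most $m\cdot2^{2^{O(|\varphi|)}}$ vertices, and at most $m\cdot2^{O(|\varphi|)}$ if $\varphi$ is in \ATLp.
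\end{theorem}

The size bounds count the assertions, using the monitors of Section~\ref{pre}. Both implications are proved by induction on state subformulae. Literals and Boolean connectives are immediate, so we consider a strategic subformula $\theta$ with path formula $\Phi$.

\subsubsection*{Proof of Theorem~\ref{sc}: from left to right.}
A proof of $s\vdash\theta$ assigns letters by $(\gamma)$ and sets of successors by $(\mathit{Next})$. Every member of an assigned letter has a proof at the corresponding state, so it is true there by induction. Along a trace, the largest priority seen infinitely often is the largest priority of a cycle of the proof. The monitor therefore accepts the assigned word. By monotonicity the trace satisfies $\Phi$. Lemma~\ref{traces} shows that $\theta$ holds at $s$. \qed

\subsubsection*{Proof of Theorem~\ref{sc}: from right to left.}
Let $S$ be the set of all states and suppose that $s\vdash\theta$ has no proof. By Lemma~\ref{game}, (G2) and (G1), there is a positional winning strategy in $\widetilde{G_S}$ from $s\vdash\theta:q_0$. The sets it chooses contain only unprovable assertions.

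At $s'\vdash\theta:q$, the chosen set meets the conclusions of every instance of $(\gamma)$. Let $c$ consist of exactly those members of $\St(\Phi)$ that are true at $s'$. They are provable there by induction, so the set contains $s'\vdash\theta:\nxt\delta(q,c)$. At this last assertion the strategy chooses a set $T$ of successors. By the dual of (\ref{nextf}), $T$ meets every $\Out(s',\sigma_A)$ if $\theta=\dia{A}\Phi$, and contains some $\Out(s',\sigma_A)$ if $\theta=\bx{A}\Phi$.

Assign $c$ and $T$ to $(s',q)$. Since the strategy wins the dual game, the monitor rejects along every trace. The letters are exact, so every trace falsifies $\Phi$. By Lemma~\ref{traces}, $\theta$ is false at $s$. \qed

\subsection{Solving games with a shared register}

We first describe the rounds. Let $G$ have index $d\geq1$ and \emph{odd} top priority $e$, and write $W=W(G)$.

\begin{definition}[Patch]
A \emph{patch} is a set $U\subseteq V$ with a map $\rho_p:U\to\{0,\dots,n\}$ for each odd $p\in\{e-d+1,\dots,e\}$. For $x\in U$, write $x\succ u$ if $u\in U$ and $\rho_p(u)\leq\rho_p(x)$ for all such $p\geq\Omega(x)$, with strict inequality when $p=\Omega(x)$. The patch is \emph{valid over} $Y\subseteq V$ if
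\[ f_x\big(Y\cup\{u: x\succ u\}\big)=1\qquad\text{for all }x\in U. \]
Let $\Gamma_k(Y)$ be the union of $Y$ and of the sets $U$, with $|U|\leq k$, of all patches valid over $Y$.
\end{definition}

The maps $\rho_p$ are a form of progress measure \cite{Jur}. The next lemma is the big-step argument of \cite{JPZ,Sch}, put in monotone form.

\begin{lemma}\label{rounds}
Let $k\geq1$ and define
\[ Y_0=\emptyset,\qquad X_t=\Gamma_k(Y_t),\qquad Y_{t+1}=X_t\cup F(X_t). \]
Then $Y_0\subseteq Y_1\subseteq\cdots$ and $Y_{\lceil n/k\rceil}=W$.
\end{lemma}
\begin{proof}
The sequence is increasing by definition. Suppose that a patch is valid over $Y\subseteq W$. From $U$, Prover can make every step follow $\succ$ until $Y$ is reached. On an infinite $\succ$-path, the largest recurring priority $p$ cannot be odd, since $\rho_p$ would eventually never increase and would decrease infinitely often. Hence $U\subseteq W$. By induction, all $X_t$ and $Y_t$ are subsets of $W$.

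Now fix the strategy of (G1). For $x\in W$ and odd $p$, consider the finite paths from $x$ that follow it and whose positions, except possibly the last, have priority at most $p$. Let $\rho_p(x)$ be the largest number of steps of such a path that leave a position of priority $p$. No such position is left twice, since this would give a losing cycle. So $\rho_p(x)\leq n$. Prefixing a step to a path shows that every step $(x,u)$ of the strategy satisfies the inequalities that define $x\succ u$.

Put $W_i=\{x\in W:\rho_e(x)<i\}$, so that $W_0=\emptyset$ and $W_{n+1}=W$. The strategy never leaves $W_i$. Hence $W_i\setminus Y_t$, with the restricted maps, is a patch valid over $Y_t$. At a position of $W_{i+1}$ with priority $e$, the strategy chooses a subset of $W_i$. Hence $W_{i+1}\subseteq F(W_i)$.

If $|W\setminus Y_t|\leq k$, it follows that $X_t=W$. Otherwise take the largest $i$ with $|W_i\setminus Y_t|\leq k$. Then $W_i\subseteq X_t$, so $W_{i+1}\subseteq Y_{t+1}$ and $|Y_{t+1}|>|Y_t|+k$. Each round thus reaches $W$ or adds more than $k$ positions. \qed
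\end{proof}

A \emph{register} is an array $C$ of $\ell$ integers. A procedure is \emph{restoring} if, whatever $C$ holds when it is called, it returns the correct answer and leaves $C$ as it found it.

Games will be accessed through an oracle, which returns the priority of a position, the shape of its formula, or one entry of that formula. The oracle may itself use $C$, provided that it is restoring. Let $a\geq2$ bound $n$, $d$, the priorities and the size of each formula. A \emph{word} has $O(\log a)$ bits. Put $D=an^2$.

\begin{lemma}\label{key}
Let $\ell\geq1$ and $M=n\lceil n/\ell\rceil$. There is a restoring procedure $\Solve_d$ that decides whether $v\in W(G)$ for games of index $d$. Apart from $C$ and the memory of the oracle, it uses
\[\sigma_d\leq 2^{O(d+1)}\,M^{1-2^{-d}}\]
words. At any moment, its own contribution to each cell of $C$ lies between $0$ and $\sigma_d\,(D+1)\,n$.
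\end{lemma}
\begin{proof}
We use induction on $d$. For $d=0$ one query suffices. Let $d\geq1$. By (G2) we may assume that $e$ is odd, since otherwise we dualise the answers of the oracle and negate the result. Take the sets of Lemma~\ref{rounds}, for a value of $k$ chosen below. We define restoring procedures $\InY(t,v)$ and $\InX(t,v)$ that decide $v\in Y_t$ and $v\in X_t$. Then $\Solve_d$ calls $\InY(\lceil n/k\rceil,v)$.

\medskip\noindent\emph{The procedure $\InY(t,v)$.}
If $t=0$, it answers no. Otherwise it calls $\InX(t-1,v)$. If the answer is negative, it runs $\Solve_{d-1}$ on $G[X_{t-1}]$ and $v$. A query to $G[X_{t-1}]$ may require a value $f_x(X_{t-1})$. This is computed with $O(1)$ words, by scanning $f_x$ and calling $\InX(t-1,\cdot)$ on its entries.

\medskip\noindent\emph{A polynomial that counts patches.}
Let $t^-$ be the least index such that $|Y_t\setminus Y_{t^-}|\leq\ell$. Thus $t^-\leq t$. Let $y\in\{0,\dots,n\}^\ell$ list $Y_t\setminus Y_{t^-}$ in increasing order, padded with zeros. The index $t^-$, and any single coordinate of $y$, can be found with $O(1)$ words, by counting positions with calls $\InY(t',\cdot)$ for $t'\leq t$.

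Let $\pi>D+1$ be a prime. We work over the field $\mathbb F_\pi$. For $u\in V$, let $\chi_u$ be the polynomial of degree $n$ that is 1 at $u$ and 0 on the rest of $\{0,\dots,n\}$. Given a patch and $x\in U$, put
\[
\mu_{x,u}(z_1,\dots,z_\ell)=
\begin{cases}
1&\text{if }x\succ u\text{ or }u\in Y_{t^-},\\
\sum_{i=1}^{\ell}\chi_u(z_i)&\text{otherwise.}
\end{cases}
\]
Then $\mu_{x,u}(y)$ is 1 if $x\succ u$ or $u\in Y_t$, and is 0 otherwise. Obtain a polynomial $\widehat f_x$ from $f_x$ by replacing each position $u$ with $\mu_{x,u}$, each $\bigwedge_i b_i$ with $\prod_i b_i$, and each $\bigvee_i b_i$ with $1-\prod_i(1-b_i)$. Its degree is at most $an$. Define
\[ g(z)=\sum_{\substack{(U,\rho)\\ v\in U,\ |U|\leq k}}\ \prod_{x\in U}\widehat f_x(z). \]
The degree of $g$ is at most $D$. Let $\nu$ be the number of patches valid over $Y_t$ with $v\in U$ and $|U|\leq k$. Then $g(y)=\nu\bmod\pi$.

We have $\nu\leq(n+1)^{(d+1)n}$. Let $\Pi$ be the set of the first $(d+1)n$ primes above $D+1$. Their product exceeds $\nu$. So $\nu\neq0$ if and only if $g(y)\neq0$ for some $\pi\in\Pi$. By Chebyshev's bound each of these primes fits in a word.

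\medskip\noindent\emph{The procedure $\InX(t,v)$.}
It answers yes if $\InY(t,v)$ does. Otherwise it computes $t^-$. Then, for each $\pi\in\Pi$, it sets $b:=0$ and proceeds as follows.
\begin{enumerate}
\item For $j=1,\dots,D+1$:
\begin{enumerate}
\item add $y$ to $C$ over the integers, recomputing one coordinate at a time;
\item set $b:=b+\lambda_j\,g(C/j)$ in $\mathbb F_\pi$, where $\lambda_j=\prod_{1\leq i\leq D+1,\ i\neq j}\ j/(j-i)$.
\end{enumerate}
\item Subtract $(D+1)y$ from $C$, one coordinate at a time.
\end{enumerate}
It answers yes if the final value of $b$ is non-zero for some $\pi$.

In step 1(b), $g$ is evaluated directly from its definition. The current patch takes $O(dk)$ words. The nested sums and products take $O(1)$ further words, because cells of $C$ are read only when needed. \emph{The only recursive calls in step 1(b) are calls $\InY(t^-,\cdot)$.} Outside step 1(b), the procedure holds $O(1)$ words.

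\medskip\noindent\emph{Correctness.}
We show that the procedures are restoring, in the order $\InY(0,\cdot)$, $\InX(0,\cdot)$, $\InY(1,\cdot)$, and so on. For $\InY$ this follows from the hypothesis on $\Solve_{d-1}$, whose oracle is restoring. For $\InX$, let $\tau$ be the content of $C$ on entry. All subcalls are restoring, so the $j$-th execution of step 1(b) evaluates $g$ at $y+\tau/j$. The polynomial $\xi\mapsto g(y+\xi\tau)$ has degree at most $D$. The $\lambda_j$ are the Lagrange coefficients that give its value at 0 from its values at the distinct points $1/1,\dots,1/(D+1)$. Hence finally $b=g(y)$, and step 2 restores $\tau$.

\medskip\noindent\emph{Space.}
Consider the stack at any moment. The indices of its $\InY$ calls strictly decrease. Each such call with positive index carries at most one run of $\Solve_{d-1}$, one scan of a formula and one call of $\InX$.

Say that a call $\InX(t,\cdot)$ is \emph{heavy} if it is in step 1(b). Suppose that another call $\InX(t',\cdot)$ is nested inside a heavy one. It is then nested inside $\InY(t^-,\cdot)$, so $0\leq t'<t^-$. The minimality of $t^-$ gives
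\[ |Y_t|-|Y_{t'}|>\ell . \]
So at most $\lceil n/\ell\rceil$ calls are heavy. For an absolute constant $c_0$ we obtain
\[ \sigma_d\leq\lceil n/k\rceil\,(\sigma_{d-1}+c_0)+c_0\,d\,k\,\lceil n/\ell\rceil . \]
Since $1\leq M\leq n^2$, we have $1\leq n/M^{2^{-d}}\leq n$. Choose $k$ within a constant factor of $n/M^{2^{-d}}$, using the binary lengths of $n$ and $M$. Then
\[ \sigma_d\leq O\big(M^{2^{-d}}\big)(\sigma_{d-1}+1)+O\big(d\,M^{1-2^{-d}}\big), \]
which gives the stated bound.

Finally, each active call of $\InX$, at any level of the induction, contributes between 0 and $(D+1)n$ to each cell. There are at most $\sigma_d$ such calls. \qed
\end{proof}

Put
\[\alpha_d=1-\frac1{2^{d+1}-1},\qquad\text{so that}\qquad(2-\alpha_d)(1-2^{-d})=\alpha_d .\]
For $\ell=\Theta(n^{\alpha_d})$ we have $M^{1-2^{-d}}=O(n^{\alpha_d})$. Starting with $C=0$ gives the following consequence.

\begin{corollary}\label{parity}
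For fixed $d\geq1$, the winner of a parity game with $n$ vertices and $d$ priorities, given as read-only input, can be found with $O(n^{\alpha_d}\log n)$ bits, whatever the number of edges. The exponent is $2/3$ for reachability games and $6/7$ for B\"uchi games.
\end{corollary}

\subsection{Termination and space}

\begin{theorem}[Termination and Space]\label{space}
Let $\varphi$ be an \ATLs{} state formula whose monitors have index at most $d$, where $1\leq d\leq2^{O(|\varphi|)}$. Let $r$ be least such that $s\vdash\varphi$ or $s\vdash\overline\varphi$ has a proof within $S_r$. Let $m=|S_r|$, which is at most the number of reachable states. A deterministic on-the-fly algorithm decides whether $\cgm,s\models\varphi$, generates only states of $S_{r+1}$, and uses
\[ 2^{2^{O(|\varphi|)}}\cdot m^{1-1/(2^{d+1}-1)}\cdot w\quad\text{bits.} \]
If $\varphi$ is in \ATLp, it uses $O\big(\big((|\varphi|\,m)^{2/3}+|\varphi|^2\big)\,w\big)$ bits.
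\end{theorem}

\subsubsection*{Proof of Theorem~\ref{space}.}
By Theorem~\ref{sc}, the loop of Section~\ref{approach} gives the right answer. It stops at the latest when $S_r$ contains all reachable states. In particular the sets $S_0,\dots,S_r$ are distinct, so $r<m$. It remains to decide provability within one such set $S$ in the stated space.

\medskip\noindent\emph{Numbering the states.}
We use the halving recursion of \cite{Sav}, in a form that needs only successors, as in \cite{CR}. Let $\mathit{next}(u,i,x)$ be the least name above $x$ of a state at distance at most $i$ from $u$, if there is one. For $i\leq1$, scan the moves at $u$. For $i\geq2$, use $\mathit{next}$ to run through the states $u'$ at distance at most $\lceil i/2\rceil$ from $u$, and take the least value of $\mathit{next}(u',\lfloor i/2\rfloor,x)$.

Each call holds $O(w)$ bits. So $O(w\log(m+1))$ reusable bits suffice to count $S$, to test membership in $S$, and to convert between names and ranks in $S$. This is within both bounds. Here and below, successors are computed only for states of $S$.

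\medskip\noindent\emph{Layers.}
We partition the positions of $G_S$ into \emph{layers}. Each state subformula $\psi$ gives the layer $\{s'\vdash\psi:s'\in S\}$. Each strongly connected component $K$ of the monitor of $\theta$ gives the layer of all assertions $s'\vdash\theta:q$ and $s'\vdash\theta:\nxt q$ with $s'\in S$ and $q\in K$.

A play that leaves a layer never returns to it. Let $H$ be the largest number of layers on a play. For a layer $\Lambda$, let $G_\Lambda$ be the game on $\Lambda$ in which each entry outside $\Lambda$ is replaced by 1 if it lies in $W(G_S)$, and by 0 otherwise. Then $W(G_\Lambda)=W(G_S)\cap\Lambda$. The layer of a state formula has only constant formulae, and every other layer has index at most $d$.

The formulae (\ref{nextf}) have at most $2^w$ entries. By grouping letters, we write the formula of $s'\vdash\theta:q$ as
\[ b\ \vee\ \bigvee_{q'\in K}\big(b_{q'}\wedge(s'\vdash\theta:\nxt q')\big). \]
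The constant $b_{q'}$ says that some letter $c$ with $\delta(q,c)=q'$ has all its members provable at $s'$ within $S$. The constant $b$ says that some instance of $(\gamma)$ that leaves $K$ has all its conclusions provable within $S$. This formula has size $O(|K|)$.

\medskip\noindent\emph{The algorithm.}
We solve $G_\Lambda$ by Lemma~\ref{key}. Its oracle computes each constant by running through the rule instances and recursively solving later layers. All layers share \emph{one} register, initially zero. By induction on the layers, every oracle is restoring. At most $H$ solvers of layers are active at once.

For \ATLs, both $H$ and the monitors have size $2^{2^{O(|\varphi|)}}$, and a layer has at most $n=m\cdot2^{2^{O(|\varphi|)}}$ positions. A word or a cell has $O(w)+2^{O(|\varphi|)}$ bits. With $\ell=\Theta(n^{\alpha_d})$, the register and the solvers take $H\cdot2^{O(d)}n^{\alpha_d}$ words, and each oracle holds $O(|\varphi|)$ more. This is the first bound.

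For \ATLp{} we have $d=1$ and $n\leq2m$. Each goal changes at most twice, so $H=O(|\varphi|)$. Monitors need not be stored: a monitor state or a letter takes $O(|\varphi|)$ bits, and $\delta$ and $\Omega$ are computed from $\varphi$. A word or a cell has $O(w)$ bits. Since $\sqrt M\leq n/\sqrt\ell+\sqrt n$, the number of words is
\[ O\big(\ell+|\varphi|\,(m/\sqrt\ell+\sqrt m+|\varphi|)\big). \]
Take $\ell=\Theta((|\varphi|m)^{2/3})$. The second bound follows because $|\varphi|\sqrt m\leq\max\{(|\varphi|m)^{2/3},|\varphi|^2\}$. \qed

\subsection{Polynomial time}

The preceding algorithm may take time exponential in its space. A smaller saving is possible in polynomial time. We adapt the case distinction between small and large cuts of \cite{HPV}, which was used for time--space trade-offs in \cite{LT}. Those works treat acyclic graphs. In a game, the order of evaluation has to be recomputed as well.

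\begin{lemma}\label{polygame}
Fix $d$, $\Delta\geq1$ and $\varepsilon>0$. Games of index $d$ with at most $\Delta$ edges leaving each position, and with formulae of bounded size given by an oracle, can be solved in polynomial time with $\varepsilon n+O(\log n)$ bits.
\end{lemma}
\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. By (G2), assume that $e$ is odd. We shall nest a constant number of algorithms, each answering the queries of another. Their spaces add up and the time stays polynomial.

\medskip\noindent\emph{Stages.}
Let $Z_0=\emptyset$ and $Z_{t+1}=F(Z_t)$. Call a step \emph{critical} if it leaves a position of priority $e$. By induction on $t$, $Z_t$ is the set of positions from which Prover can win with fewer than $t$ critical steps. After $j$ critical steps, a play following such a strategy is in $Z_{t-j}$. By (G1), $Z_{n+1}=W(G)$.

Fix $i\geq1$ and put $I=Z_i$ and $B_b=Z_{i+b}\setminus I$. Let $E_b$ be the set of edges between $I$ and $B_b$, each marked with its direction. We define two games.
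\begin{itemize}
\item In $G'$, positions of $I$ get the formula 0, and entries from $I$ in the other formulae are replaced by 1.
\item In $G_b$, edges from $B_b$ to $I$ are replaced by 1, edges from $I$ to $B_b$ are replaced by 0, and positions of $Z_1$ get the formula 0.
\end{itemize}
The second game is determined by $G$, $E_b$ and $Z_1$, without reference to $I$. We claim that
\begin{equation}\label{shift}
Z_j(G')=B_j\quad\text{for all }j,\qquad Z_j(G_b)=B_j\quad\text{for }j\leq b.
\end{equation}

From $B_j$, Prover can follow her strategy in $G$ and omit the positions of $I$ from her choices. She stays in $B_j$. She makes fewer than $j$ critical steps, since $j$ of them would lead into $I$. This gives $\supseteq$ in both cases.

Conversely, a strategy in either new game can be played in $G$ until an edge replaced by 1 leads into $I$. Winning from there takes at most $i$ further critical steps, including that edge. So both left-hand sides lie in $Z_{i+j}$. Clearly $Z_j(G')$ avoids $I$.

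Suppose that $v\in I\cap Z_j(G_b)$, with $j\leq b$ least. The winning strategy from $v$ stays in $Z_j(G_b)\subseteq I\cup B_b$. No edge of $G_b$ leads from $I$ to $B_b$, so it stays in $I$. By the minimality of $j$ it makes no critical step. No edge leaving $I$ was replaced by 1, so the same strategy shows that $v\in Z_1$. But then $v$ has the formula 0 in $G_b$, a contradiction. This proves (\ref{shift}).

\medskip\noindent\emph{Three inequalities.}
Put $N=\Delta n$, and let $\|Z\|$ be the number of edges with both ends in $Z$. For $x\geq0$, consider the problem of deciding $v\in Z_t$, given $G$, $t\leq n+1$ and $v$, under the promise $\|Z_t\|\leq xN$. Let $h(x)$ be the infimum of the numbers $c$ such that it can be solved in polynomial time with $cN+O(\log N)$ bits. The function $h$ is monotone, and we must show that $h(1)=0$.

By the induction hypothesis, one application of $F$ adds an arbitrarily small amount to $c$. We may therefore ignore a constant number of nested applications. By coding gaps, we can store two sets of at most $yN$ positions or marked edges in $\beta(y)N+O(\log N)$ bits, where $0<y\leq1$ and $\beta(y)=c_1\,y\log(2/y)$ for a constant $c_1$. For $0<y\leq\min(1,x')$ we claim that
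\begin{align}
h(y)&\leq\beta(y),\label{i1}\\
h(x+x')&\leq h(x)+h(x'),\label{i2}\\
h(x+x')&\leq\max\big\{h(x)+h(x'-y),\ \max(h(x),h(x'))+\beta(y)\big\}.\label{i3}
\end{align}

For (\ref{i1}), each position of $Z_j\setminus Z_1$ has an edge into $Z_j$, so there are at most $yN$ of them when $j\leq t$. Store these sets for two consecutive values of $j$, and recompute $Z_1=F(\emptyset)$ on demand.

For the other two, count edges to find the least $i\leq t$ with $\|Z_i\|>xN$. Each stage inspected is $F$ of a stage that satisfies the promise for $x$. So this search, and membership in $I=Z_i$, cost $h(x)$. If there is no such $i$, answer directly. Otherwise $Z_t=I\cup B_{t-i}$, and
\[\|B_b\|+|E_b|\leq x'N\qquad\text{for }b\leq t-i .\]
Deciding $B_{t-i}$ in $G'$, with queries to $I$, gives (\ref{i2}).

For (\ref{i3}), compute $E_0=\emptyset,E_1,E_2,\dots$ in turn, as long as they have at most $yN$ elements. When $E_b$ is stored, membership in $B_b$ costs $h(x')$ by using $G_b$, with no query to $I$. Hence membership in $Z_{i+b+1}=F(I\cup B_b)$ costs $\max(h(x),h(x'))$, and we can count and list $E_{b+1}$. If we reach $b=t-i$, we have the answer. If some $E_b$ is too large, then so is $E_{t-i}\supseteq E_b$, and $\|B_{t-i}\|\leq(x'-y)N$. We then erase the stored edges and use $G'$, at cost $h(x)+h(x'-y)$.

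\medskip\noindent\emph{Conclusion.}
Choose $\eta>0$ so small that $y_j=\eta2^{-j}/j$ satisfies $y_j\leq1$ and $\beta(y_j)\leq2^{-j-1}$ for all $j\geq1$. Suppose that $h(x)\leq2^{-j}$. By (\ref{i1}) and (\ref{i2}), $h(x+y_j)\leq\frac32\,2^{-j}$. Then (\ref{i3}), with $x'=x+y_j$ and $y=y_j$, gives $h(2x+y_j)\leq2^{-(j-1)}$.

By (\ref{i1}), $h(0)=0$. Starting from $x=0$ and applying this step for $j=J,J-1,\dots,j_0+1$, we get
\[ h\Big(2^{-j_0-1}\,\eta\sum_{j=j_0+1}^{J}\frac1j\Big)\leq2^{-j_0}. \]
For large $J$ the argument exceeds 1. So $h(1)\leq2^{-j_0}$ for every $j_0$. \qed
\end{proof}

\begin{theorem}[Polynomial Time]\label{ptime}
Fix an \ATLs{} state formula $\varphi$, an integer $\Delta$ and $\varepsilon>0$. Let $\cgm$ be given explicitly as read-only input, with states $1,\dots,m$, each having at most $\Delta$ successors. Then $\cgm,s\models\varphi$ can be decided in polynomial time with $\varepsilon m+O(\log|\cgm|)$ bits. The degree of the polynomial depends on $\varphi$, $\Delta$ and $\varepsilon$.
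\end{theorem}

\subsubsection*{Proof of Theorem~\ref{ptime}.}
Let $S$ be the set of all states, and take the layers from the proof of Theorem~\ref{space}. Their number is constant. Each has $O(m)$ positions, bounded index and boundedly many edges per position. Removing repeated entries and clauses from (\ref{nextf}), which takes logarithmic space, gives formulae of bounded size. Solve each layer by Lemma~\ref{polygame} with a small enough constant, and answer its queries by recursively solving later layers. The nesting depth is constant. Lemma~\ref{game} and Theorem~\ref{sc} give the result. \qed

\section{Conclusions and related work}\label{conclu}

We have extended the tableau approach of \cite{Cer} from \ATLp{} to \ATLs, and shown that for every fixed formula the number of words of memory can be polynomially smaller than the number of states. For \ATLp{} the algorithm runs in polynomial space, in agreement with the complexity of the problem \cite{BJ,GKR}. The use of proof rules for on-the-fly checking of $\mathsf{CTL}^*$ goes back to \cite{BCG}. For that logic, space polylogarithmic in the model suffices \cite{KVW}. This is unlikely for \ATL, whose model checking problem is PTIME-hard already for a fixed formula \cite{AHK}.

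The closest work on space is that of Williams \cite{Wil}, who uses \cite{CM} to simulate time $t$ on multitape Turing machines in space $O(\sqrt{t\log t})$. To derive Theorem~\ref{space} from that result one would need a multitape algorithm with time subquadratic in $m$, whereas the transitions alone may number $m^2$ or more. Borrowing memory and restoring it is the principle of catalytic computation \cite{BCKLS}, and the interpolation step is due to \cite{CM}. Small dominions were used in \cite{JPZ,Sch} to save time. What Lemma~\ref{key} adds is to count them by a polynomial of low degree in the list of recently won positions, which limits the number of searches suspended at once.

Our results concern space, and we do not claim that the algorithms are practical. When memory is available, solving $G_S$ directly is much faster. We also do not claim that the exponents are optimal. We leave open whether one exponent below 1 serves all \ATLs{} formulae, and whether polynomial time is compatible with $o(m)$ bits.

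\end{document}
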